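# Sparse Reformulation of Dense Linking Constraints for Augmented Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Any consistent system of linear linking constraints of rank $r$ in $n$ variables can be rewritten exactly so that each constraint ties at most two blocks, with only a small loss of conditioning. For each fixed $\epsilon>0$ the reformulation adds polynomially many blocks, each with at most four variables and real coefficients. Assume that the augmented Lagrangian of the orthonormalized constraints has quadratic growth, with condition number $\kappa$. Then the Diagonal Quadratic Approximation method, applied to the reformulation with exact block solutions, halves the error of the inner minimization in $O_\epsilon(\kappa r^\epsilon\log^2 2n)$ iterations. The proof rests on a matrix theorem: every $r\times n$ contraction with $r\le n$ is a product of $O_\epsilon(r^\epsilon\log 2n)$ contractions of polynomial size with at most two nonzeros in each row and column. If quasi-polynomial size is allowed, $r^\epsilon$ can be replaced by a power of $\log 2r$.

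**Keywords:** Decomposition, Augmented Lagrangians, Sparsity, Matrix Factorization.

## 1. Introduction

A distributed computer works best when each processor exchanges data with only a few others. This paper asks which optimization problems can be put in such a form without becoming ill-conditioned.

Let $X_i\subset R^{n_i}$ be nonempty closed convex sets and $f_i:R^{n_i}\to R$ convex functions. The problem under study is

$$\min\Big[f(x)=\sum_{i=1}^L f_i(x_i)\Big],\qquad \sum_{i=1}^L A_ix_i=b,\qquad x_i\in X_i,\quad i=1,\dots,L. \tag{1.1}$$

We write $X=X_1\times\dots\times X_L$, $n=\sum_i n_i$ and $A=[A_1\ \cdots\ A_L]$. The system $Ax=b$ is assumed consistent, of rank $r\ge1$.

Ruszczyński [9] measured sparsity by the number of neighbors $N$, one less than the largest number of blocks in a constraint. For bounded $X_i$, he proved that the Diagonal Quadratic Approximation method (DQA) minimizes the augmented Lagrangian with a convergence ratio of about $1-\gamma/(8\rho\alpha^2N^3)$ or better. Here $\rho$ is the penalty, $\gamma$ is a quadratic growth constant, and $\alpha=\max_i\|A_i\|$. Under strong convexity, Tappenden, Richtárik and Büke [12] obtained a linear dependence on $N$ for a related method.

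But $N$ depends on how the problem is written. In [9] it is lowered in special cases, by dualizing or by discarding redundant constraints. One can always reach $N=1$ by introducing copies and partial sums, as in matrix stretching [5, 13]. That splits the constraint matrix into factors whose norms can multiply to $\sqrt r$ times its own, whatever scaling is used (Example 1). Plane rotations preserve norms, but the classical parallel orderings take linearly many steps [10]. It is therefore conceivable that some constraints are dense or badly conditioned in every formulation of polynomial size.

We show that this does not happen, up to a factor $r^\epsilon$ and logarithms. Theorem 1 writes an arbitrary contraction as a short product of sparse contractions. Applied to the orthonormalized constraints, it gives a formulation with $N=1$ on which the exact method of multipliers produces the same primal iterates. Under quadratic growth and with exact block solutions, Theorem 2 bounds the rate of DQA on this formulation.

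These are results about formulations, in exact real arithmetic. The degree of the polynomial size bound grows as $\epsilon\to0$, and no saving in total work over dense linear algebra is claimed. I have not obtained polynomial size and polylogarithmic loss simultaneously.

Section 2 collects standard tools. Section 3 approximates a unitary matrix by means of slightly smaller matrices, and section 4 turns the approximation into an exact factorization. Section 5 constructs the sparse formulation and estimates the speed of DQA. Section 6 contains examples.

The closest earlier work on the factorization concerns the *unitary synthesis problem* of Aaronson and Kuperberg [1]. It asks whether every unitary matrix can be applied efficiently by a quantum circuit that reads a classical table. Rosenthal's bound [8] corresponds to the factor $\sqrt r$. I recall an announcement of a positive solution by OpenAI in 2026, but cannot supply a reference or confirm its content. Such a solution would give the quasi-polynomial case of Theorem 1, with some exponents. Its proof may also share the device of section 3, a single recursive use of a slightly smaller matrix. I claim no priority for either.

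The contribution offered here is the factorization of *polynomial* size and its consequence for decomposition. Polynomially many qubits correspond only to quasi-polynomial size. To get below that, we carry out the reduction with noncommuting matrix entries and with estimates independent of their order.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, a *contraction* is a matrix of norm at most one, and $\log$ has base 2. The adjoint of $M$ is $M^*$, $|M|=(M^*M)^{1/2}$, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

## 2. Preliminaries

Choose an $r\times n$ matrix $Q$ with orthonormal rows and a vector $c$ such that $Ax=b$ is equivalent to $Qx=c$. Our reference augmented Lagrangian is

$$\Lambda(x,\pi)=f(x)+\langle\pi,c-Qx\rangle+\tfrac12\rho\|c-Qx\|^2. \tag{2.1}$$

Its penalty measures the distance to the set $\{x:Ax=b\}$, so it does not depend on how the constraints were written.

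The *method of multipliers* minimizes $\Lambda(\cdot,\pi)$ over $X$ and replaces $\pi$ by $\pi+\rho(c-Qx)$. *DQA* is an inner iteration for this minimization. At the current point $\tilde x$, each block minimizes the augmented Lagrangian in its own variables, with the others fixed. The results form a point $x$, and $\tilde x$ is replaced by $\tilde x+\tau(x-\tilde x)$.

We turn to matrices, which may be complex until the end of section 4.

**Definition.** A *$d$-local layer* is a contraction that becomes block diagonal after permutations of its rows and columns, with blocks of at most $d$ rows and at most $d$ columns. Blocks without rows or without columns are allowed. A *$(d,D,w)$-factorization* of $M$ is an identity $M=G_D\cdots G_1$ in which each $G_t$ is a $d$-local layer with at most $w$ rows and at most $w$ columns. We call $D$ the *length* and $w$ the *width*.

Lengths add under multiplication. Widths add under direct sums, after shorter factorizations are padded with identities. Taking adjoints changes no parameter. The following operations can be absorbed into the first or last layer: permuting or deleting rows or columns, inserting zero rows or columns, and multiplying by a scalar of modulus at most one.

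The first tool is the tree form of the QR decomposition (see [4]).

**Proposition 1.** *A contraction with $k$ columns and at most $2^jk$ rows, $j\ge1$, has a $(2k,j,2^jk)$-factorization, which is real if the contraction is real.*

*Proof.* Pad to $2^jk$ rows. For $j=1$ the matrix is a layer. For $j>1$ write its upper and lower halves as $V_1R_1$ and $V_2R_2$, where $V_1,V_2$ have $k$ orthonormal columns. The matrix equals $(V_1\oplus V_2)\binom{R_1}{R_2}$, and the second factor is a $2k\times k$ contraction. Apply induction to $V_1$ and $V_2$. ∎

The second is a form of the linear combination technique of [3].

**Proposition 2.** *Let $M_1,\dots,M_\nu$ have equal dimensions and $(d,D,w)$-factorizations, $d\ge2$. If $p_a\ge0$ and $\sum_a p_a\le1$, then $\sum_a p_aM_a$ has a $(d,\,D+2\lceil\log\nu\rceil,\,2\nu w)$-factorization.*

*Proof.* Let $v$ be the column with entries $\sqrt{p_a}$. The sum equals $(v^*\otimes I)(\bigoplus_a M_a)(v\otimes I)$. For $\nu>1$ apply Proposition 1 to $v$. The case $\nu=1$ is a scaling. ∎

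**Proposition 3.**

*(i) Every square contraction is the mean of two unitary matrices.*

*(ii) The unitary Fourier matrix of order $2^j$, $j\ge1$, is a product of $j$ square 2-local layers.*

*(iii) If $M$ is a contraction of order $gk$, then $M/g$ has a $(2k,\,1+2\lceil\log g\rceil,\,2g^2k)$-factorization.*

*Proof.* For (i), write each singular value as $(e^{i\theta}+e^{-i\theta})/2$. Statement (ii) is the fast Fourier transform. For (iii), cut $M$ into $k\times k$ blocks. It is the sum of its $g$ cyclic block diagonals, each a $k$-local layer, so Proposition 2 applies. ∎

The loss of the factor $g$ in (iii) is what we have to overcome.

## 3. The block diagonal approximation

Suppose for a moment that a unitary matrix has the form $\begin{pmatrix}U_1&U_2\\U_3&0\end{pmatrix}$, with a square zero corner. Feed its last outputs back to its last inputs through a diagonal unitary matrix $Z$. The result is the smaller unitary matrix $U_1+U_2ZU_3$, a transfer function of the kind studied in [11]. If the entries of $Z$ are distinct powers of a variable $z$, the removed inputs and outputs can be carried by separate Fourier coefficients.

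A general unitary matrix has no zero corner. We shall see that a small random corner is almost as good.

Let $U$ be unitary of order $gk$. Divide the coordinates into $g$ groups of size $k$, and let $J_a$ be the $gk\times k$ matrix embedding the $a$-th group. Fix polar decompositions

$$U_{ab}:=J_a^*UJ_b=\Omega_{ab}|U_{ab}|,\qquad \Omega_{ab}\ \text{unitary}.$$

Let $1\le s<g$. Choose distinct output groups $\alpha=(\alpha_1,\dots,\alpha_s)$ and distinct input groups $\beta=(\beta_1,\dots,\beta_s)$. Put

$$E_l=J_{\beta_l},\qquad F_l=U^*J_{\alpha_l}\Omega_{\alpha_l\beta_l},\qquad P=\sum_{l=1}^sE_lE_l^*,\qquad R=\sum_{l=1}^sF_lF_l^*.$$

The $E_l$ are isometries with mutually orthogonal ranges, and so are the $F_l$. Thus $P$ and $R$ are orthogonal projections. The first depends only on $\beta$ and the second only on $\alpha$. The polar factors ensure that

$$F_l^*E_l=E_l^*F_l=|U_{\alpha_l\beta_l}|. \tag{3.1}$$

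Write $P'=I-P$ and $R'=I-R$, and define

$$\Delta=\sum_lE_l(F_l^*PF_l)E_l^*,\qquad \Gamma=\sum_lF_l(E_l^*RE_l)F_l^*.$$

Then $0\preceq\Delta\preceq P$ and $0\preceq\Gamma\preceq R$. Our approximation of $U$ is

$$\tilde U=U\big[R'P'R'P'+R'(P-\Delta)+(R-\Gamma)P'\big]. \tag{3.2}$$

We first show that $\tilde U$ needs only one parallel application of smaller contractions.

**Lemma 1.** *We have $\tilde U=S_{\rm out}\big(\bigoplus_zT_z\big)S_{\rm in}$, where the direct sum consists of at most $8s$ contractions of order $(g-s)k$, and $S_{\rm in}$, $S_{\rm out}$ have $(2k,O(\log g),O(g^2k))$-factorizations.*

*Proof.* Let $\nu$ be the power of two with $4s<\nu\le8s$, and let $z$ run over the $\nu$-th roots of unity. Define

$$T(z)=UR'\Big(P'R'+\sum_lz^{s+l}E_lF_l^*\Big)P'.$$

For any $v$, the vectors $P'R'v$ and $\sum_lz^{s+l}E_lF_l^*v$ are orthogonal. Their squared norms add up to at most $\|R'v\|^2+\|Rv\|^2=\|v\|^2$. Hence $T(z)$ is a contraction.

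Its columns in the groups $\beta_l$ vanish because $P'E_l=0$. Its rows in the groups $\alpha_l$ vanish because $F_l^*R'=0$. Delete these rows and columns to obtain $T_z$.

For an input $x$ put

$$\xi(z)=P'x+\sum_lz^{-(s+l)}F_lE_l^*x .$$

Let $S_{\rm in}x$ be the list of the vectors $\nu^{-1/2}\xi(z)$, with the groups $\beta_l$ deleted. To form it, apply $F_l$ to the group $\beta_l$ of $x$, for all $l$ in parallel. Place the results and $P'x$ in separate coefficient positions, apply the Fourier transform coordinatewise, and delete the unwanted coordinates. Propositions 1 and 3(ii) give the stated factorization.

The exponents that occur in $T(z)\xi(z)$ are $0$, $s+l$, $-(s+l)$ and $l-l'$. They lie in $[-2s,2s]$, so different exponents remain different modulo $\nu$. The inverse Fourier transform therefore recovers the coefficients of this Laurent polynomial. Since $|l-l'|<s$, the coefficients of $z^0$ and $z^{s+l}$ are

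$$\eta_0=U\big[R'P'R'P'+R'(P-\Delta)\big]x,\qquad \eta_l=UR'E_lF_l^*P'x .$$

Consequently

$$\eta_0+\sum_lUF_l(UE_l)^*\eta_l=\tilde Ux .$$

Here $\eta_0$ vanishes in the groups $\alpha_l$, while $UF_l=J_{\alpha_l}\Omega_{\alpha_l\beta_l}$. So the terms on the left occupy disjoint coordinates.

The map $S_{\rm out}$ restores the zero rows and applies the inverse Fourier transform. It keeps $\eta_0$ outside the groups $\alpha_l$, places $\Omega_{\alpha_l\beta_l}(UE_l)^*\eta_l$ in the group $\alpha_l$, and discards everything else. Proposition 3(ii) and the adjoint form of Proposition 1 give its factorization. ∎

Now let $\alpha$ and $\beta$ be independent random sequences. We require that in each of them single entries and pairs of entries be distributed as in a uniformly random sequence of distinct groups. This prescribes $s^2g^2$ expectations. By Carathéodory's theorem, each sequence can be given a distribution supported on at most $s^2g^2+1\le g^4$ values.

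**Lemma 2.** *With $\delta=s/g$, we have $\|\mathbb E\tilde U-U\|\le10\delta^2$.*

*Proof.* Use the identities $I=R'P'+R'P+RP'+RP$ and $R'P'R'P'=R'P'+R'PRP'$. They turn (3.2) into

$$U^*\tilde U-I=(PR-RP)-PRP-RPR+RPRP-\Delta-\Gamma+R\Delta+\Gamma P. \tag{3.3}$$

The projections $P$ and $R$ are independent, and each has mean $\delta I$. Therefore

$$\mathbb E(PR-RP)=0,\qquad \mathbb E\,PRP=\mathbb E\,RPR=\delta^2I. \tag{3.4}$$

Next we estimate $\Delta$. Given $\alpha$ and $\beta_l$, the conditional mean of $P$ is

$$E_lE_l^*+\frac{s-1}{g-1}(I-E_lE_l^*)\preceq E_lE_l^*+\delta I .$$

The matrices $E_l$ and $F_l$ are fixed by this conditioning. By (3.1), the conditional mean of the $l$-th term of $\Delta$ is at most

$$J_{\beta_l}\big(U_{\alpha_l\beta_l}^*U_{\alpha_l\beta_l}+\delta I\big)J_{\beta_l}^* .$$

Average over $\alpha_l$, using $\sum_aU_{ab}^*U_{ab}=I$ and $1/g\le\delta$. Then average over $\beta_l$ and sum over $l$. This gives $\mathbb E\Delta\preceq2\delta\,\mathbb EP=2\delta^2I$.

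In the same way, given $\beta$ and $\alpha_l$, the conditional mean of the $l$-th term of $\Gamma$ is at most

$$F_l\big(|U_{\alpha_l\beta_l}|^2+\delta I\big)F_l^*=U^*J_{\alpha_l}\big(U_{\alpha_l\beta_l}U_{\alpha_l\beta_l}^*+\delta I\big)J_{\alpha_l}^*U .$$

Since $\sum_bU_{ab}U_{ab}^*=I$, we obtain $\mathbb E\Gamma\preceq2\delta^2I$.

For the remaining terms use the Cauchy–Schwarz inequality

$$\|\mathbb E\,V^*W\|^2\le\|\mathbb E\,V^*V\|\,\|\mathbb E\,W^*W\| .$$

With $V=PR$ and $W=RP$, (3.4) gives $\|\mathbb E\,RPRP\|\le\delta^2$. With $V=\Delta^{1/2}R$ and $W=\Delta^{1/2}$, the relation $R\Delta R\preceq RPR$ gives $\|\mathbb E\,R\Delta\|\le\sqrt2\,\delta^2$. Likewise $P\Gamma P\preceq PRP$ gives $\|\mathbb E\,\Gamma P\|\le\sqrt2\,\delta^2$.

The mean of (3.3) thus has norm at most $(7+2\sqrt2)\delta^2<10\delta^2$. ∎

The order has dropped by the fraction $\delta$, at the cost of an error of order $\delta^2$. Neither the error bound nor the number of matrices involved depends on $k$.

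## 4. Exact factorization

We begin by repeating the approximation until few groups are left.

**Lemma 3.** *Let $g=2^h$, $h\ge1$, and $K=20h$. For every contraction $M$ of order $gk$ there is $\tilde M$ such that $\|M-\tilde M\|\le\frac12$ and $\tilde M/K$ has a $(2k,O(h^3),2^{O(h^3)}k)$-factorization.*

*Proof.* Set $g_0=g$. As long as $g_t>K$, put

$$s_t=\lfloor g_t/K\rfloor,\qquad \delta_t=s_t/g_t,\qquad g_{t+1}=g_t-s_t .$$

Then $1/(2K)\le\delta_t\le1/K$ and $\sum_t\delta_t\le\sum_t\ln(g_t/g_{t+1})\le h$. So there are at most $2Kh=40h^2$ steps, and $10\sum_t\delta_t^2\le10h/K=\frac12$.

By backward induction on $t$, we assign to every contraction $M$ of order $g_tk$ a matrix $\tilde M$ with

$$\|M-\tilde M\|\le10\sum_{u\ge t}\delta_u^2,$$

together with a $2k$-local factorization of $\tilde M/K$. At the last index $g_t\le K$, so we take $\tilde M=M$ and use Proposition 3(iii).

At an earlier index, write $M$ as the mean of two unitary matrices and apply Lemmas 1 and 2 to both. Then $M$ is within $10\delta_t^2$ of a convex combination of at most $2g^8$ matrices $S_{\rm out}(\bigoplus T_z)S_{\rm in}$. Define $\tilde M$ by replacing each $T_z$ with $\tilde T_z$. Because $S_{\rm in}$ and $S_{\rm out}$ are contractions, the additional error is at most the largest of the norms $\|T_z-\tilde T_z\|$.

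The matrix $\tilde M/K$ is the same combination of the matrices $S_{\rm out}(\bigoplus\tilde T_z/K)S_{\rm in}$. In particular, the factor $K$ is lost only once. By Lemma 1 and Proposition 2, each step adds $O(h)$ to the length and multiplies the width by $2^{O(h)}$. There are $O(h^2)$ steps. ∎

Next we remove both the error and the factor $K$. The second task uses the unitary dilation of Halmos [6] and the oblivious amplitude amplification of [2].

**Lemma 4.** *Every contraction of order $2^hk$, $h\ge1$, has a $(4k,O(h^4),2^{O(h^3)}k)$-factorization.*

*Proof.* Keep $g$ and $K$ as in Lemma 3. For a contraction $M$ put $M_0=M$ and $M_{a+1}=2(M_a-\tilde M_a)$. All $M_a$ are contractions, and

$$\frac{M}{3K}=\sum_{a=0}^{h-1}\frac{2^{-a}}3\cdot\frac{\tilde M_a}K+\frac1{3K}\cdot\frac{M_h}g. \tag{4.1}$$

The weights sum to less than one. By Lemma 3 and Propositions 2 and 3(iii), $M/(3K)$ has a $(2k,O(h^3),2^{O(h^3)}k)$-factorization.

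By Propositions 2 and 3(i), it suffices to prove the lemma for a unitary matrix $U$. Let $\theta=\pi/(12K+2)$. Since $\sin\theta\le1/(3K)$, we have a factorization $(\sin\theta)U=G_D\cdots G_1$ with the parameters just found.

Let $G_t$ map $\mathcal H_{t-1}$ to $\mathcal H_t$. On $\mathcal H_0\oplus\dots\oplus\mathcal H_D$ let $V_t$ act as

$$\begin{pmatrix}(I-G_t^*G_t)^{1/2}&G_t^*\\G_t&-(I-G_tG_t^*)^{1/2}\end{pmatrix} \tag{4.2}$$

on $\mathcal H_{t-1}\oplus\mathcal H_t$, and as the identity elsewhere. Each $V_t$ is a unitary $4k$-local layer.

Put $V=V_D\cdots V_1$, and let $I_0$, $I_D$ embed the first and last summands. For an input in $\mathcal H_0$, the component in $\mathcal H_t$ is still zero when $V_t$ is applied. Hence $I_D^*VI_0=(\sin\theta)U$.

The isometries $VI_0$ and $Y=I_DU$ thus satisfy $Y^*VI_0=(\sin\theta)I$. It follows that $VI_0=Y\sin\theta+Z\cos\theta$, where $Z$ is an isometry and $Y^*Z=0$. Write $W(\phi)=Y\sin\phi+Z\cos\phi$, and consider the reflections

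$$\Sigma_1=I-2YY^*=I-2I_DI_D^*,$$

$$\Sigma_2=2W(\theta)W(\theta)^*-I=V(2I_0I_0^*-I)V^* .$$

They satisfy $\Sigma_1W(\phi)=W(-\phi)$ and $\Sigma_2W(\phi)=W(2\theta-\phi)$. Therefore

$$I_D^*(\Sigma_2\Sigma_1)^{3K}VI_0=I_D^*W\big((6K+1)\theta\big)=I_D^*Y=U .$$

The diagonal sign matrices can be absorbed into neighboring layers. The length is then $(6K+1)D=O(h^4)$, and the width has grown by a factor of at most $D+1$. ∎

We can now prove the factorization theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $M$ be a real $r\times n$ contraction, $r\le n$. Let $h\ge1$ be an integer and $j=\lceil(\log 2r)/h\rceil$. Then $M$ has a real $(2,D,w)$-factorization with*

$$D\le(Ch^4)^j\log 2n,\qquad w\le2^{Ch^3j}\,n. \tag{4.3}$$

*In particular, either of the following can be achieved:*

*(a) for any $\epsilon>0$, $\ D\le C_\epsilon r^\epsilon\log2n$ and $w\le C_\epsilon\,n\,r^{C_\epsilon}$, where $C_\epsilon$ depends only on $\epsilon$;*

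*(b) $D=O(\log^42r\,\log2n)$ and $w\le n\,2^{O(\log^32r)}$.*

*Proof.* Proposition 1, applied to $M^T$, gives a $2r$-local factorization of length at most $\log2n$ and width at most $2n$. Its layers are $4\cdot2^{hj}$-local.

Suppose we have a $4\cdot2^{hu}$-local factorization of width $w$, with $u\ge1$. Pad each diagonal block of each layer to a square, of order $p$ equal to the larger of its dimensions. Within a layer these orders sum to at most $2w$.

Apply Lemma 4 to each block, after further padding, with $h+2$ in place of $h$ and with

$$k=\lceil p/2^{h+2}\rceil\le\min\{p,\,2^{h(u-1)}\}.$$

The result is a $4\cdot2^{h(u-1)}$-local factorization. Its length has been multiplied by $O(h^4)$ and its width by $2^{O(h^3)}$. After $j$ such passes the layers are 4-local.

Replace each complex entry by its real $2\times2$ representation, and keep only the real parts of the input and output. This gives a real 8-local factorization of $M$. By the singular value decomposition, a real contraction of order at most 8 is a product of a bounded number of plane rotations and diagonal contractions. This proves (4.3).

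For (a), fix $h$ with $\log(Ch^4)\le\epsilon h$ and use $j\le1+(\log2r)/h$. For (b), take $h=\lceil\log2r\rceil$, so that $j=1$. ∎

A row of a product of $D$ layers that are 2-local has at most $2^D$ nonzeros. So $D\ge\log n$ whenever $M$ has a row without zeros. The next example shows why the usual way of producing sparsity cannot give Theorem 1.

**Example 1.** Let $Q$ consist of $r$ rows of a normalized Hadamard matrix of order $n=2r$. Splitting by copies and partial sums passes through variables each of which is a multiple of one coordinate of $x$ and contributes to one constraint. Thus $Q=G''G'$, where each row of $G'$ and each column of $G''$ has at most one nonzero. The Cauchy–Schwarz inequality, with Frobenius norms, gives

$$r\sqrt n=\sum_{a,b}|Q_{ab}|\le\|G''\|_F\|G'\|_F\le\sqrt{rn}\,\|G''\|\,\|G'\| .$$

Hence $\|G''\|\,\|G'\|\ge\sqrt r$ for every scaling and any number of copies, although $\|Q\|=1$.

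## 5. Speed of convergence

Let $Q=G_D\cdots G_1$ be a real $(2,D,w)$-factorization. Introduce vectors $u_t,v_t$ for $t=1,\dots,D$, and write $v_0=x$, $u_{D+1}=c$. The *sparse formulation* of (1.1) is

$$\min f(x), \tag{5.1a}$$

$$e_t:=u_{t+1}-v_t=0,\qquad t=0,\dots,D, \tag{5.1b}$$

$$x\in X,\qquad v_t=G_tu_t,\quad t=1,\dots,D. \tag{5.1c}$$

Eliminating the new variables gives $Qx=c$, so (5.1) is equivalent to (1.1).

We treat (5.1c) as local constraints. The original blocks are unchanged. Each diagonal block of each $G_t$ becomes a new block with zero cost, at most four variables, and a linear subspace as its feasible set. There are at most $2wD$ new blocks.

The linking constraints are (5.1b). Each equates two scalar variables from different blocks, or one variable and a constant. Every variable occurs in exactly one of them. Thus $N=1$ and $\alpha=1$.

Let $y$ collect all variables, and let $\mathcal Y$ be the set defined by (5.1c). With $e=(e_0,\dots,e_D)$, the augmented Lagrangian of (5.1) is

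$$\bar\Lambda(y,\lambda)=f(x)+\langle\lambda,e\rangle+\tfrac12\bar\rho\|e\|^2,\qquad\bar\rho=(D+1)\rho .$$

Put $H_t=G_D\cdots G_{t+1}$, so that $H_0=Q$ and $H_D=I$. Let $H=[H_0\ \cdots\ H_D]$, and let $\Pi$ be the orthogonal projection onto $\ker H$. The two augmented Lagrangians are related exactly.

**Lemma 5.** *The map $y\mapsto(x,\Pi e)$ is a bijection of $\mathcal Y$ onto $X\times\ker H$. For $y\in\mathcal Y$ and $\pi=H\lambda/(D+1)$,*

$$\bar\Lambda(y,\lambda)=\Lambda(x,\pi)+\tfrac12\bar\rho\big\|\Pi(e+\lambda/\bar\rho)\big\|^2-\frac{\|\Pi\lambda\|^2}{2\bar\rho}. \tag{5.2}$$

*Proof.* The layers are contractions and $Q^T$ is an isometry. Hence, for every $p\in R^r$,

$$\|p\|=\|Q^Tp\|\le\|H_t^Tp\|\le\|p\| .$$

So $H_tH_t^T=I$, $HH^T=(D+1)I$ and $\Pi=I-H^TH/(D+1)$.

On $\mathcal Y$ we have $H_tv_t=H_{t-1}u_t$ for $t\ge1$. The sum $He=\sum_tH_te_t$ therefore telescopes to $c-Qx$. This gives the orthogonal decomposition

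$$e=\frac{H^T(c-Qx)}{D+1}+\Pi e, \tag{5.3}$$

and substitution yields (5.2).

For fixed $x$, the residuals $e_0,\dots,e_{D-1}$ can be prescribed freely, and they determine all $u_t$ and $v_t$. The last residual $e_D$ is determined by $He=c-Qx$. So $e$ runs exactly once over the solutions of that equation, which proves the first assertion. ∎

Let $\hat X(\pi)$ be the set of minimizers of $\Lambda(\cdot,\pi)$ on $X$. By Lemma 5, $y$ minimizes $\bar\Lambda(\cdot,\lambda)$ on $\mathcal Y$ exactly when $x\in\hat X(\pi)$ and $\Pi e=-\Pi\lambda/\bar\rho$. Moreover, the update $\lambda+\bar\rho e$ changes $\pi$ into $\pi+\rho(c-Qx)$. The exact method of multipliers for (5.1) therefore generates the same sequences of $x$ and $\pi$ as the method based on (2.1).

To estimate the cost of the inner minimization we use the assumption of [9], imposed on (2.1).

**Quadratic Growth Condition.** The set $\hat X(\pi)$ is nonempty, and for some $\gamma>0$ and all $x\in X$

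$$\Lambda(x,\pi)-\min_X\Lambda(\cdot,\pi)\ge\gamma\,\mathrm{dist}\big(x,\hat X(\pi)\big)^2. \tag{5.4}$$

We set $\kappa=\max\{1,\rho/\gamma\}$ and denote the inner error by

$$\mathcal E(y)=\bar\Lambda(y,\lambda)-\min_{\mathcal Y}\bar\Lambda(\cdot,\lambda).$$

**Lemma 6.** *Let (5.4) hold at $\pi=H\lambda/(D+1)$. For every $y\in\mathcal Y$ there is a minimizer $\hat y$ of $\bar\Lambda(\cdot,\lambda)$ on $\mathcal Y$ with*

$$\bar\rho\|y-\hat y\|^2\le8\kappa(D+1)^2\,\mathcal E(y).$$

*Proof.* Let $\hat x$ be the point of $\hat X(\pi)$ nearest to $x$. Let $\hat y$ be the corresponding minimizer and $\hat e$ its residual. Put

$$a_1=\|x-\hat x\|,\qquad a_2=\sqrt{D+1}\,\|\Pi(e-\hat e)\| .$$

By (5.2) and (5.4),

$$\mathcal E(y)\ge\gamma a_1^2+\tfrac12\rho a_2^2\ge\frac{\rho}{4\kappa}\,(4a_1^2+2a_2^2).$$

By (5.3),

$$\sum_t\|e_t-\hat e_t\|\le\sqrt{D+1}\,\|e-\hat e\|\le(a_1^2+a_2^2)^{1/2}.$$

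Now $u_{t+1}=v_t+e_t$ and $v_t=G_tu_t$, with $\|G_t\|\le1$. So each of the $2D+1$ vectors $x,u_t,v_t$ differs from its counterpart in $\hat y$ by at most $a_1+(a_1^2+a_2^2)^{1/2}$. Consequently

$$\|y-\hat y\|^2\le(2D+1)(4a_1^2+2a_2^2)\le8(D+1)\kappa\,\mathcal E(y)/\rho .$$

Multiply by $\bar\rho=(D+1)\rho$. ∎

**Theorem 2.** *Let (5.4) hold at $\pi=H\lambda/(D+1)$. Apply DQA to $\bar\Lambda(\cdot,\lambda)$ with exact block solutions, stepsize $\tau=\frac12$ and any starting point $y^0\in\mathcal Y$. Then its iterates satisfy*

$$\mathcal E(y^{s+1})\le\Big(1-\frac1{32\kappa(D+1)^2}\Big)\mathcal E(y^s),\qquad s=0,1,\dots \tag{5.5}$$

*For every $A$, the factorization in (5.1) can be chosen, independently of $f$, $X$ and $b$, so that the error is halved within*

*(a) $O_\epsilon(\kappa r^\epsilon\log^22n)$ iterations, with $n\,(2r)^{O_\epsilon(1)}\log2n$ new blocks, for any fixed $\epsilon>0$; or*

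*(b) $O(\kappa\log^82r\,\log^22n)$ iterations, with $n\,2^{O(\log^32r)}\log2n$ new blocks.*

*Proof.* We omit $\lambda$ and write $\bar\Lambda(y)=f(x)+\varphi(y)$, with $\varphi$ convex quadratic. Each variable occurs in exactly one linking constraint, and no constraint contains two variables of the same block. Hence the diagonal blocks of $\nabla^2\varphi$ equal $\bar\rho I$, and $\nabla^2\varphi\preceq2\bar\rho I$.

The block solutions at $y^s$ therefore form the minimizer $y^+$ over $\mathcal Y$ of

$$\Phi(y)=f(x)+\varphi(y^s)+\langle\nabla\varphi(y^s),y-y^s\rangle+\tfrac12\bar\rho\|y-y^s\|^2 .$$

Since $y^{s+1}=\frac12(y^s+y^+)$, convexity of $f$ and the bound on $\nabla^2\varphi$ give

$$\bar\Lambda(y^{s+1})\le\tfrac12\bar\Lambda(y^s)+\tfrac12\Phi(y^+). \tag{5.6}$$

Convexity of $\varphi$ gives $\Phi(y)\le\bar\Lambda(y)+\frac12\bar\rho\|y-y^s\|^2$. Take $\hat y$ from Lemma 6 for the point $y^s$, and put $\theta=1/(8\kappa(D+1)^2)$. Comparing $y^+$ with $y^s+\theta(\hat y-y^s)$, we get

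$$\Phi(y^+)\le\bar\Lambda(y^s)-\theta\,\mathcal E(y^s)+\tfrac12\theta^2\bar\rho\|y^s-\hat y\|^2\le\bar\Lambda(y^s)-\tfrac12\theta\,\mathcal E(y^s).$$

Together with (5.6) this is (5.5). Assertions (a) and (b) follow from Theorem 1, with $\epsilon/2$ in place of $\epsilon$. ∎

By (5.2), $\mathcal E(y)$ also bounds the error of $x$ in the minimization of (2.1).

The number $\kappa$ can be compared with the constants of the given formulation. Suppose the augmented Lagrangian built from $A$, with penalty $\rho_A$, has growth constant $\gamma$ at an optimal multiplier. Take $\rho=\rho_A\|A\|^2$. At the corresponding multiplier, (2.1) dominates that function and agrees with it on the solutions of (1.1). So (5.4) holds there with the same $\gamma$, and $\kappa=\max\{1,\rho_A\|A\|^2/\gamma\}$. Density can still enter through this spectral quantity, but the number of nonzeros has no separate role.

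## 6. Applications

We begin with a class in which the entries of $A$ disappear from the rates altogether.

**Example 2:** *Smooth strongly convex blocks*

Let $X=R^n$, and let $f$ be $\sigma$-strongly convex with an $\ell$-Lipschitz gradient. Take $\rho=\ell$. Then (5.4) holds for every $\pi$ with $\gamma=\sigma/2$, so $\kappa=2\ell/\sigma$.

Because $QQ^T=I$, the dual function is $(1/\ell)$-strongly concave. An exact multiplier step is a proximal step for this function [7], so it at least halves the distance of $\pi$ from the optimal multiplier. By Theorem 2, the inner error is halved in $O_\epsilon((\ell/\sigma)r^\epsilon\log^22n)$ DQA iterations. Both statements hold however dense or ill-conditioned $A$ may be.

**Example 3:** *Linear programming*

The two linear programming schemes in [9] call for short rows and short columns, respectively. Both properties can be had at once. Replace $Ax=b$ by

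$$G_tv_{t-1}-v_t=0,\quad t=1,\dots,D,\qquad v_0=x,\quad v_D=c,$$

with free variables $v_1,\dots,v_{D-1}$. The new matrix has at most three nonzeros in each row and column, and norm at most 2. Distances between feasible points grow by a factor of at most $\sqrt D$.

Its smallest singular value is at least $1/(2D)$. To see this, take $c=0$ and any right sides $e_1,\dots,e_D$. The choice $v_0=Q^T\sum_tH_te_t$ gives a solution in which every $v_t$ has norm at most $2\sqrt D\|e\|$, so the whole solution has norm at most $2D\|e\|$.

Every linear program in standard form with consistent equations thus has an equivalent form of polynomial size, with at most three nonzeros per row and column. Its equation matrix has condition number at most $4D=O_\epsilon(r^\epsilon\log2n)$.

**Example 4:** *Multicommodity flows*

This is the case singled out in [9] as unfavorable. With slacks counted as one more block, the capacity constraints read $\sum_{i=1}^Lx_i=b$, so $N=L-1$. Here $Q=L^{-1/2}[I\ \cdots\ I]$, and Proposition 1 alone gives $D=\lceil\log L\rceil$ and width at most $2n$.

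Under (5.4), the stepsize is $\frac12$ and the inner error is halved in $O(\kappa\log^22L)$ iterations. Note that $\kappa$ refers to the normalized penalty $\frac{\rho}{2L}\|b-\sum_ix_i\|^2$.

The last example lies outside optimization and explains the connection mentioned in the introduction.

**Example 5:** *Unitary synthesis*

Let $U$ be unitary of order $2^m$. The proof of Theorem 1, stopped before the passage to real matrices, factors $U$ into 4-local layers. The dilation (4.2) makes them unitary and 8-local. Their product carries the first summand to the last by $U$, with nothing left elsewhere, because $U$ preserves norms.

Pad the dimension to a power of two. Each layer is then a product of a bounded number of permutations and direct sums of $2\times2$ unitary matrices. A quantum circuit applies either kind with two look-ups in a classical table. The first writes the new index or the rotation angles, and the second erases the old index or the angles. Angles of $O(m)$ bits give a total error of at most $2^{-m}$, and only the table depends on $U$.

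Case (b) of Theorem 1 uses $m^{O(1)}$ qubits, gates and look-ups. Case (a) uses $O_\epsilon(m)$ qubits and $O_\epsilon(2^{2\epsilon m})$ gates and look-ups, with a table of size polynomial in the order of $U$.

## References

[1] S. Aaronson and G. Kuperberg, "Quantum versus classical proofs and advice," *Theory of Computing* 3 (2007) 129–157.

[2] D.W. Berry, A.M. Childs, R. Cleve, R. Kothari and R.D. Somma, "Exponential improvement in precision for simulating sparse Hamiltonians," *Proceedings of the 46th ACM Symposium on Theory of Computing* (2014) 283–292.

[3] A.M. Childs and N. Wiebe, "Hamiltonian simulation using linear combinations of unitary operations," *Quantum Information and Computation* 12 (2012) 901–924.

[4] J. Demmel, L. Grigori, M. Hoemmen and J. Langou, "Communication-optimal parallel and sequential QR and LU factorizations," *SIAM Journal on Scientific Computing* 34 (2012) A206–A239.

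[5] J.F. Grcar, "Matrix stretching for linear equations," report SAND90-8723, Sandia National Laboratories, 1990.

[6] P.R. Halmos, "Normal dilations and extensions of operators," *Summa Brasiliensis Mathematicae* 2 (1950) 125–134.

[7] R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research* 1 (1976) 97–116.

[8] G. Rosenthal, "Query and depth upper bounds for quantum unitaries via Grover search," arXiv:2111.07992, 2021.

[9] A. Ruszczyński, "Augmented Lagrangian decomposition for sparse convex optimization," Working Paper WP-92-75, IIASA, Laxenburg, 1992 (revised 1993).

[10] A.H. Sameh and D.J. Kuck, "On stable parallel linear system solvers," *Journal of the ACM* 25 (1978) 81–91.

[11] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

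[12] R. Tappenden, P. Richtárik and B. Büke, "Separable approximations and decomposition methods for the augmented Lagrangian," arXiv:1308.6774, 2013.

[13] R.J. Vanderbei, "Splitting dense columns in sparse linear systems," *Linear Algebra and its Applications* 152 (1991) 107–117.
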